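# Beyond Close Packing: Grid Cells in 3D under Sharply Tuned Adaptation

Claude

*Autonomous unpublished manuscript*

Are close packings the best three-dimensional grids for a neuron subject to firing-rate adaptation? If not, how much better can a grid be? We study the cost function of Stella and Treves, with their difference-of-Gaussians kernel, over nonnegative periodic rate maps with arbitrarily large unit cells. We take the limit in which the negative dip in the kernel's spectrum is narrow, and measure the cost saved relative to the uniform map, in units set by the depth of the dip. Close packings of any stacking sequence, under a mild contrast condition, save at most 8. Maps with at least one period shorter than two preferred wavelengths save at most 12, and those that approach 12 converge locally to the body-centered cubic (BCC) lattice. Both values are reached when adaptation is strong. No map saves more than $4+3\pi<13.43$; the gap between 12 and this bound remains open. The parameters plotted by Stella and Treves lie outside this limit. For them we prove the weaker statement that a BCC map beats their trial functions just above the onset of patterning.

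Which arrangement of firing fields does adaptation favor in a volume? Kropff and Treves proposed that grid maps reflect a compromise between smoothness and neuronal fatigue [1]. Stella and Treves carried the resulting cost function to three dimensions [2]. Guided by sphere packing, they evaluated it on face-centered cubic (FCC) and hexagonal close-packed (HCP) trial functions, and found nearly equal costs. Studies of Fisher information have also compared prescribed crystals [3, 4], while recordings in bats and rats have found no global lattice [5, 6]. A comparison of trial functions bounds the minimum cost only from above, and it cannot tell whether sphere packing is the relevant geometric problem.

Here we prove lower bounds on the cost. We show that, when adaptation is sharply tuned, the relevant problem is a weighted *kissing* problem for the wave vectors of the map. Arguments in Fourier space are known to favor BCC in Landau theory [7] and for band-limited pair potentials [8], and a negative spectral dip is known to set the spacing of cluster crystals [9]. The related problem of maximizing the spectral gap of a point configuration has recently been treated in dimensions 8 and 24 [10]. To our knowledge, the power that an arbitrary nonnegative density can place at the edge of such a gap has not been bounded in this literature, and that is the quantity needed here. Our tools are a version of Lovász's orthogonality argument [11], and the linear programming method [12] in the form used for average kissing numbers [13, Sec. 5.5], for which we give an auxiliary function in closed form. Assuming a single short period has a precedent in packings of parallel strings of spheres [14].

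## I. MODEL

### A. Cost function

**Maps.** A *map* is a nonnegative function $\Psi\in H^1_{\rm loc}(\mathbb R^3)$, periodic under some lattice, with spatial mean $\langle\Psi\rangle=1$. No bound below depends on this lattice, so disordered arrangements in large boxes with periodic boundaries are included. Write $\Psi=\sum_k c_ke^{ik\cdot x}$ and let $S=\sum_k|c_k|^2\delta_k$ be the power spectrum. The cost, Eqs. (14) and (24) of [2], is

$$H[\Psi]=\langle|\nabla\Psi|^2\rangle+\gamma\langle\Psi\,K*\Psi\rangle=\int\big(|k|^2+\gamma\tilde K(k)\big)\,dS, \tag{1}$$

$$\tilde K(k)=e^{-(v\tau_L|k|)^2/2}-\rho\,e^{-(v\tau_S|k|)^2/2}, \tag{2}$$

with $\gamma>0$, $0<\rho<1$ and $0<\tau_S<\tau_L$. The same definitions apply in the plane.

**Gain.** Put

$$\beta=(\tau_L/\tau_S)^2,\qquad \nu=\frac{\ln(\beta/\rho)}{\beta-1}.$$

The minimum of $\tilde K$ is $-K_0=-(\beta-1)e^{-\beta\nu}$, reached at $|k|=k_*=\sqrt{2\nu}/(v\tau_S)$. Let $\epsilon=k_*^2/(\gamma K_0)$. We rescale lengths so that $k_*=1$ and the preferred wavelength is $\lambda=2\pi$. Minimizing $H$ is the same as maximizing the *gain*

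$$G[\Psi]=\frac{H[1]-H[\Psi]}{\gamma K_0}=\int_{k\ne0}\big(w(k)-\epsilon|k|^2\big)\,dS, \tag{3}$$

where

$$w(k)=\frac{\beta e^{-z}-e^{-\beta z}}{\beta-1},\qquad z=\nu(|k|^2-1).$$

The weight $w$ equals 1 on the unit sphere $\Sigma$ and is positive outside it. Since $e^{-(\beta-1)z}\ge1-(\beta-1)z$,

$$w(k)\le(1+z)e^{-z}\le1. \tag{4}$$

**Sharp tuning.** We call adaptation *strong* when $\epsilon\to0$, and *sharply tuned* when $\nu\to\infty$. Sharp tuning results from $\rho\to0$ at fixed time constants, or from $\tau_S\to\tau_L$ at fixed $\rho$. With $\rho=0.03$, the ratio $\tau_S/\tau_L=0.9$ gives $\nu\approx16$, whereas the ratio $1/3$ plotted in [2] gives $\nu\approx0.7$.

### B. Arrangements of fields

**Trial functions.** For a field spacing $a$, let $g=4\pi/(\sqrt3a)$. The trial functions of [2] are the normalized powers $\psi_n=\psi_1^n/\langle\psi_1^n\rangle$, $n=1,2,\dots$, of

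$$\psi_1^{FCC}=1+\tfrac14\sum_{i=1}^4\cos(k_i\cdot x),\qquad \psi_1^{HCP}=1+\tfrac{1+\cos k_zx_3}{2}P_A+\tfrac{1-\cos k_zx_3}{2}P_B .$$

The $k_i$ point to the vertices of a regular tetrahedron and have length $\sqrt{9/8}\,g$. The pattern $P_A$ is $2/3$ times the sum of three horizontal cosines of wave number $g$ at $120^\circ$ to each other. The pattern $P_B$ is its translate peaked at centers of triangles. We allow $0<k_z\le g$; ideal HCP has $k_z\approx0.53g$. The variances of the two functions are $1/8$ and $5/12$.

**Close-packed maps.** We call a map *close-packed with contrast $\delta>0$* if it is invariant under a planar triangular lattice of some spacing $a$, and

$$S\{0<|k|\le 3g/2\}\ge\delta. \tag{5}$$

This condition says that the map is modulated on the scale of $a$, so that $a$ is not just a large supercell of a finer pattern. With $\delta=1/50$ the class contains all the trial functions. It also contains every periodic close packing of *round fields*, meaning identical, radially nonincreasing fields of radius at most $a/2$ (Methods IV F).

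**Maps with rows.** Fix $\ell<2\lambda$. A map *has rows* if it has a nonzero period of length at most $\ell$. Nothing further is assumed about its structure in the two transverse directions.

**Crystallization.** Translate a map by a uniformly random point of its unit cell and regard the result as a random measure. A sequence of maps *crystallizes* to a lattice if every subsequential limit in distribution of these measures, in the vague topology, almost surely consists of equal point masses on a congruent copy of that lattice. Most windows of any fixed size then show small equal fields at the lattice positions.

## II. RESULTS

In the theorems, $o(1)$ tends to zero as $\nu\to\infty$. It is uniform in the map, in $\gamma$ and in the other kernel parameters, but may depend on $\delta$ or $\ell$.

### A. Close packings

**A lattice of small fields collects the kissing number of its dual.** Scale a lattice so that its shortest reciprocal vectors have length 1, and let $Z$ be their number. Then $Z=8$ for FCC, $Z=12$ for BCC, and $Z=6$ for the planar triangular lattice.

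**Proposition 1.** *For every $\nu$ and every $\epsilon\le1$, Gaussian fields of a suitable width on any of these three lattices give $G\ge Z-C\epsilon^{2/7}$, with $C$ an absolute constant.*

*Proof.* Take $c_k=e^{-s^2|k|^2/2}$ on the reciprocal lattice. As $w>0$ outside $\Sigma$, Eq. (3) gives $G\ge Ze^{-s^2}-C\epsilon s^{-5}$. Choose $s=\epsilon^{1/7}$. ∎

**Can another stacking or field shape improve on FCC?** To leading order it cannot.

**Theorem 2.** *Every close-packed map with contrast $\delta$ satisfies $G\le8+o(1)$. Ideal HCP with round fields satisfies $G\le3/2+o(1)$.*

### B. The exact optimum among maps with rows

The BCC map of Proposition 1 has cube side $\sqrt2\lambda$ and a period of length $\sqrt{3/2}\,\lambda$. The following bound is therefore sharp for strong adaptation whenever $\sqrt{3/2}\,\lambda\le\ell<2\lambda$.

**Theorem 3.** *Every map with rows satisfies*

$$G\le12+o(1).$$

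*If $\nu\to\infty$ and $G\to12$ along a sequence of such maps, they crystallize to the BCC lattice of cube side $\sqrt2\lambda$.*

In the plane the same argument needs no assumption on periods.

**Theorem 4.** *Every planar map satisfies $G\le6+o(1)$. If $\nu\to\infty$ and $G\to6$ along a sequence of planar maps, they crystallize to the triangular lattice of spacing $2\lambda/\sqrt3$.*

### C. A bound for all maps

**Theorem 5.** *Every three-dimensional map satisfies*

$$G\le4+3\pi+o(1).$$

In the limit of strong, sharply tuned adaptation, the best gain thus exceeds that of the best close packing by a factor between $3/2$ and $(4+3\pi)/8<1.68$. No arrangement improves on the gain of BCC by as much as 12%.

### D. Onset of patterning for arbitrary tuning

Fix any kernel of the form (2). In the original units of length, let $\gamma_c$ be the value of $\gamma$ above which $\omega(k)=|k|^2+\gamma\tilde K(k)$ takes negative values. For $\gamma>\gamma_c$ write $\min\omega=-\omega_0$.

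**Proposition 6.** *For $\gamma>\gamma_c$, a BCC map achieves $H[1]-H=3\omega_0/4$. If $\gamma$ is close enough to $\gamma_c$, every FCC trial function saves at most $\omega_0/8$ and every HCP trial function at most $5\omega_0/12$, whatever its power and spacings.*

## III. DISCUSSION

Why does sphere packing give the right answer in the plane and the wrong one in space? Sharply tuned adaptation rewards power at one wavelength and suppresses all longer ones. Nonnegativity then makes two wave vectors compete whenever they are less than $60^\circ$ apart. It is therefore the wave vectors that must be packed. The triangular lattice is similar to its dual, so the distinction is invisible in two dimensions. In three, the twelve-fold coordination of FCC appears in the spectrum, and the fields form its dual.

In this regime the near equivalence of FCC and HCP also disappears, since with round fields their limiting gains are 8 and at most $3/2$. Moreover, a BCC field has eight nearest neighbors and belongs to no equilateral triangle of nearest neighbors. An analysis that looks only for such triangles could miss a perfectly ordered map.

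These results concern the cost function, and they do not show that learning reaches its minimum. We give no explicit rate for the $o(1)$ terms, and we do not determine the minimizer at the parameters plotted in [2]. We conjecture that Theorem 3 holds without the assumption of rows, but for unrestricted maps we have proved only Theorem 5.

## IV. METHODS

Theorems 2–5 are proved along arbitrary sequences of parameters and maps $\Psi_j$ with $\nu_j\to\infty$, which gives the stated uniformity. We may assume that the gains $G_j$ are nonnegative, rotate each map, and pass to subsequences. Let $S_j$ be the spectrum of $\Psi_j$ and $\mu_j$ its randomly translated measure. We normalize the inverse Fourier transform so that convolution with $\check\chi$ multiplies $e^{ik\cdot x}$ by $\chi(k)$. The open unit ball of wave vectors is $B$.

### A. The sharply tuned limit

**Lemma 7.** *Along a subsequence, $S_j$ converges vaguely to a measure $S$, and $\mu_j$ converges in distribution to a stationary random measure $\mu$. They have the following properties.*

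1. *For each $\eta>0$, $S_j\{0<|k|\le1-\eta\}\to0$. Hence $S=\delta_0$ on $B$. Moreover $\limsup G_j\le S(\Sigma)$.*
2. *Almost surely, $\check\chi*\mu\equiv\chi(0)$ for all $\chi\in C_c^\infty(B)$, and the mass of every unit ball is at most a deterministic constant.*
3. *For every smooth compactly supported $\chi$, $\mathbb E|\check\chi*\mu(0)|^2=\int|\chi|^2dS$.*

*Proof.* Choose a smooth $\chi_0$ supported in $|k|<1/2$, with $\chi_0(0)=1$, such that $\Theta=\check\chi_0$ is nonnegative and $\Theta(0)>0$. A convolution square of a radial bump will do. Because $\Psi_j\ge0$, for every $k$ we have $|(e^{ik\cdot x}\Theta)*\Psi_j|\le\Theta*\Psi_j$. Parseval's identity gives

$$\int|\chi_0(k'-k)|^2dS_j(k')\le1+b_j,\qquad b_j=S_j\{0<|k|\le\tfrac12\}.$$

So $S_j$ gives mass at most $C(1+b_j)$ to every unit ball. By (3) and (4),

$$0\le G_j\le C(1+b_j)-M_j(\eta)\,S_j\{0<|k|\le1-\eta\},$$

where $M_j(\eta)=-\sup_{|k|\le1-\eta}w\to\infty$. Taking $\eta=1/2$ shows that $b_j\to0$, and the first assertion of (1) follows for every $\eta$. The $S_j$ are now uniformly bounded on unit balls and have a vague limit. By (4), the contribution of $|k|\ge1+\eta$ to $\int w\,dS_j$ tends to zero. Hence $\limsup G_j\le S\{1-\eta\le|k|\le1+\eta\}$, and we let $\eta\to0$.

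Each $\mu_j$ has Lebesgue measure as its mean, so the sequence is tight. The same fact controls the tails of Schwartz functions, so $\check\chi*\mu_j(0)$ converges in distribution to $\check\chi*\mu(0)$. If $\chi\in C_c^\infty(B)$, then $\check\chi*\mu_j(0)\to\chi(0)$ in $L^2$ by (1). Stationarity, continuity and separability give the identity in (2). The case $\Theta*\mu\equiv1$ bounds the local mass, as in [15].

For (3), choose an integrable $m\ge0$ with $|\check\chi|\le m*\Theta$, for instance a multiple of the local supremum of $|\check\chi|$. Then $|\check\chi*\mu_j(0)|\le m*\Theta*\mu_j(0)$, and the right side converges in $L^2$ to $\int m$. The squares are therefore uniformly integrable, and Parseval's identity passes to the limit. ∎

### B. Competition between wave vectors

By Lemma 7(3), the filtered field $f_\chi=\check\chi*\mu$ extends by $L^2(S)$ approximation to bounded Borel functions $\chi$ supported in any fixed ball. All derivatives converge as well. By Sobolev embedding, the fields are smooth and the convergence holds in mean square for the supremum over any bounded set. We write $f_A$ when $\chi$ is the indicator of $A$.

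For a field $Y$ jointly stationary with $\mu$, let

$$\mathbb E_\mu Y=\mathbb E\int_QY\,d\mu,$$

where $Q$ is a unit cube. This is the average of $Y$ weighted by firing rate, and $\mathbb E_\mu1=1$. The bound on the local mass gives $\mathbb E_\mu|f_\chi|^2\le C\int|\chi|^2dS$.

Call a Borel set of wave vectors *small* if any two of its points are at distance less than 1.

**Lemma 8.** *For a small set $A$,*

$$1-S(A)=\mathbb E_\mu|1-f_A|^2. \tag{6}$$

*In particular $S(A)\le1$.*

*Proof.* Suppose $Y$ is bounded, jointly stationary with $\mu$, and has spectrum in a fixed compact set. Let $\xi\in C_c^\infty$ be real, even, and equal to 1 near that set. Then $Y=\check\xi*Y$. Stationarity lets us move the convolution onto $\mu$:

$$\mathbb E_\mu Y=\mathbb E\,[Y(0)f_\xi(0)].$$

Now let $\chi$ be real and smooth, with support of diameter less than 1. The field $f_\chi$ is bounded, and the spectrum of $|f_\chi|^2$ lies in a compact subset of $B$. For $Y=|f_\chi|^2$ we can thus take $\xi$ supported in $B$ with $\xi(0)=1$, so that $f_\xi\equiv1$. This gives $\mathbb E_\mu|f_\chi|^2=\int\chi^2dS$. For $Y=f_\chi$, polarizing Lemma 7(3) gives $\mathbb E_\mu f_\chi=\int\chi\,dS$. Therefore

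$$\mathbb E_\mu|1-f_\chi|^2=1-2\int\chi\,dS+\int\chi^2dS.$$

Compact subsets of $A$ have diameter less than 1, so such functions $\chi$ approximate the indicator of $A$ in $L^2(S)$. ∎

### C. Counting on the sphere

**Proof of Theorem 2.** Take the triangular lattices horizontal and equally oriented, and let $g_j\to g\in[0,\infty]$. Condition (5) and Lemma 7(1) force $g\ge2/3$. The measure $S$ lives on the vertical lines through the planar reciprocal lattice. Since $\sqrt3g>1$, only the central line and the six lines at distance $g$ can meet $\Sigma$.

The central line meets $\Sigma$ at two poles, each of mass at most 1. If $g>1$ there are no other points. If $g=1$ there are six, each of mass at most 1. If $g<1$ the other points form two regular hexagons of side $g$, which split into six small pairs. In every case $S(\Sigma)\le8$.

For ideal HCP with round fields, the shortest nonzero wave vectors that carry power are the six horizontal ones of length $g_j$. Each has power $|(1+e^{2\pi i/3})/2|^2=1/4$ times the squared normalized transform of a field. That transform lies between $0.1$ and 1 (IV F). Lemma 7(1) now forces $g\ge1$, so $S(\Sigma)\le6/4$. ∎

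**The bound in Theorem 4.** An open arc of angle $\pi/3$ on the unit circle is small. Averaging $S(A)\le1$ over its rotations gives $S(\Sigma)\le6$. ∎

**The bound in Theorem 3.** Take the short period vertical. Then $S_j$ lives on the planes $k_3\in q_j\mathbb Z$, where $q_j\ge2\pi/\ell>1/2$. Let $q_j\to q\in(1/2,\infty]$. On $\Sigma$, the measure $S$ is carried by the equator and, if $q\le1$, by two circles $\Sigma_\pm$ at heights $\pm q$, of radius $r=\sqrt{1-q^2}<\sqrt3/2$. Let $m_0$ be the mass of the equator and $m_1=S(\Sigma_+)=S(\Sigma_-)$.

As in the plane, $m_0\le6$. If the circles are absent or are single points, then $m_1\le1$. If $0<r<1/\sqrt3$, arcs of $\Sigma_+$ of angle slightly above $2\pi/3$ are small, so $m_1<3$. In these cases $S(\Sigma)<12$.

Otherwise define $\alpha\in(\pi/3,2\pi/3]$ by

$$2r\sin(\alpha/2)=1. \tag{7}$$

An open arc of angle $\alpha$ on $\Sigma_+$ is small. Averaging over rotations about the vertical gives

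$$\alpha m_1\le2\pi. \tag{8}$$

Next take an open equatorial arc of angle $\pi/3$, together with an open arc of $\Sigma_+$ of angle $2\pi/3-\alpha<\alpha$ centered at the same azimuth. Two points on different arcs differ in azimuth by less than $(\pi-\alpha)/2$. Their squared distance is therefore less than $2-2r\sin(\alpha/2)=1$. The union of the arcs is small, and averaging gives

$$\frac\pi3m_0+\Big(\frac{2\pi}3-\alpha\Big)m_1\le2\pi. \tag{9}$$

When (8) and (9) are added, $\alpha$ cancels, leaving

$$S(\Sigma)=m_0+2m_1\le12.\qquad∎$$

### D. Maps that reach the bound

Suppose that $G_j\to12$ in Theorem 3. Then $S(\Sigma)=12$, and equality holds in (8).

**Every field lies on a rotation axis.** Let $A_\theta\subset\Sigma_+$ be the open arc of angle $\alpha$ centered at azimuth $\theta$. Equality in (8) and Lemma 8 give $\mathbb E_\mu|1-f_{A_\theta}|^2=0$ for almost every $\theta$.

Let $u_n$ be the field whose multiplier is $e^{in\varphi}$ on $\Sigma_+$ and zero elsewhere, where $\varphi$ is the azimuth of $k$. Integrating $f_{A_\theta}=1$ against $e^{in\theta}$ and using continuity shows that, almost surely, on the support of $\mu$,

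$$\alpha u_0=2\pi,\qquad \sin(n\alpha/2)\,u_n=0\quad(n\ne0). \tag{10}$$

We can write $u_0=e^{iqx_3}U(x_1,x_2)$ with $\Delta U=-r^2U$. By (10), $U$ is nonzero, and hence nonconstant. The Bessel expansion of a plane wave gives

$$u_0\big(x+(t\cos\vartheta,t\sin\vartheta,0)\big)=\sum_ni^nJ_n(rt)\,e^{-in\vartheta}u_n(x).$$

For $x$ in the support, only terms with $e^{in\alpha}=1$ survive. Thus $U$ is invariant under rotation by $\alpha$ about the horizontal projection of every point of the support.

**The axes lie on a lattice.** Fix such a realization, identify the horizontal plane with $\mathbb C$, and put $\zeta=e^{i\alpha}$. Let $T$ be the closed group of translations that preserve $U$. It is invariant under multiplication by $\zeta$, and it contains $(1-\zeta)(p-p')$ for any two rotation centers $p,p'$.

The support is not contained in a line, because $\Theta*\mu\equiv1$ and the local mass is bounded. So $T\ne\{0\}$. If $T$ contained a line it would contain the plane, and $U$ would be constant. Hence $T$ is a lattice. By the crystallographic restriction, either $\alpha=\pi/2$ and $T$ is square, or $\alpha=2\pi/3$ and $T$ is triangular.

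Place the origin in the support. The support then projects into $\Lambda=T/(1-\zeta)$. By (7), $|1-\zeta|=1/r$, so $T$ has index $N=1/r^2$ in $\Lambda$, with $N=2$ or $3$ respectively.

Since $U$ is $T$-periodic, $T$ has a reciprocal vector of length $r$. Hence $\Lambda$ has one of length 1. It has no shorter nonzero one, for such a $k$ would give $e^{ik\cdot x}\mu=\mu$, contrary to Lemma 7(2). This fixes the scale of $\Lambda$.

**The heights and masses are those of BCC.** By the first equation in (10), $e^{iqx_3}$ takes a single value $\sigma_b$ on the part of the support above each class $b\in\Lambda/T$. Lemma 7(2) implies that $e^{ik\cdot x}\mu$ has spatial mean zero for $0<|k|<1$.

The nontrivial characters of $\Lambda/T$ are given by horizontal wave vectors of length $r<1$. Each class therefore carries mean density $1/N$. The wave vector $(0,0,q)$ then gives $\sum_b\sigma_b=0$. As $N\le3$, the $\sigma_b$ are the $N$-th roots of unity, and $b\mapsto\sigma_b$ is a character. There are two cases:

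- For $N=2$, columns of period $2\sqrt2\pi$ stand on a square lattice of spacing $2\pi$, staggered by half a period.
- For $N=3$, columns of period $\sqrt6\pi$ stand on a triangular lattice of spacing $4\pi/\sqrt3$, staggered by thirds of a period.

Both describe the BCC lattice of cube side $2\sqrt2\pi$, seen along a cube edge or along a body diagonal.

The Fourier transform of $\mu$ is therefore periodic under the reciprocal lattice. Lemma 7(2) determines it on $B$. The reciprocal translates of $B$ cover space, since the covering radius is $1/\sqrt2$. So $\mu$ is the measure of mean density 1 with equal masses at all lattice points. This completes Theorem 3.

For Theorem 4, repeat the argument with $\Sigma_+$ replaced by the unit circle, $r=1$ and $\alpha=\pi/3$. Now $\Lambda=T$ is triangular, with shortest reciprocal vectors of length 1, and there are no heights to determine. The reciprocal covering radius is $1/\sqrt3$, so the masses are again equal. ∎

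### E. The bound without rows

Appendix A constructs a continuous function $F$ on $[0,\infty)$, with compact support, which is a nonnegative mixture of the functions $t\mapsto\sin(Rt)/(Rt)$. With $p=2+3\pi/2$, it satisfies

$$F(0)=p,\qquad F(p)=-\tfrac12,\qquad F(t)\le0\quad(t\ge p). \tag{11}$$

The integral of $\sin(R|k|)/(R|k|)$ against $S_j$ is the average of the autocorrelation $\langle\Psi_j(x)\Psi_j(x+y)\rangle$ over $|y|=R$. It is nonnegative because $\Psi_j\ge0$. Hence $\int F(p|k|)\,dS_j\ge0$. In the limit, Lemma 7(1) and (11) give

$$0\le\int F(p|k|)\,dS\le p-\tfrac12S(\Sigma).$$

Thus $S(\Sigma)\le2p=4+3\pi$, which proves Theorem 5. ∎

### F. Contrast and onset

**Contrast of the examples.** Log-convexity of moments gives

$$\langle\psi_n(\psi_1-1)\rangle=\frac{\langle\psi_1^{n+1}\rangle}{\langle\psi_1^n\rangle}-1\ge\operatorname{Var}\psi_1 .$$

By Cauchy–Schwarz, $\psi_n$ has power at least $\operatorname{Var}\psi_1\ge1/8$ on the nonzero wave vectors of $\psi_1$. All of these are shorter than $3g/2$.

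A round field is a mixture of uniform balls of radius at most $a/2$. For $|k|\le\sqrt{9/8}\,g$, its normalized transform is therefore at least the value of $3(\sin x-x\cos x)/x^3$ at $x=\pi\sqrt{3/2}$, which exceeds $0.1$. In any close packing, all fields are in phase at the two vertical wave vectors of length $\sqrt{9/8}\,g$. This gives (5) with $\delta=1/50$.

**Proof of Proposition 6.** As a function of $|k|^2$, $\omega$ is strictly convex up to its only inflection point and increasing after it. Its minimum is thus reached at a single radius $k_\gamma$. Put $C_i=\cos(k_\gamma x_i/\sqrt2)$ and

$$\Psi=1+C_1C_2+C_2C_3+C_3C_1,$$

the BCC density wave of [7]. This expression is multilinear in the $C_i$ and equals 0 or 4 when all $C_i=\pm1$, so it is nonnegative. Its variance is $3/4$, all of it at $|k|=k_\gamma$. It therefore saves $3\omega_0/4$.

Any map saves at most $\omega_0$ times its variance, which settles the trial functions with $n=1$. Suppose that trial functions with $n\ge2$ had positive savings along a sequence $\gamma\downarrow\gamma_c$. Then $\omega_0\to0$, while $\omega$ stays above a positive constant outside any neighborhood of the sphere $|k|=k_{\gamma_c}$. The fraction of the variance outside that neighborhood must tend to zero.

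The spherical average of the autocorrelation at radius $3\pi/(2k_{\gamma_c})$ is then

$$1-\Big(\frac{2}{3\pi}+o(1)\Big)\operatorname{Var}\psi_n\ge0,$$

so the variance stays bounded. As $n\to\infty$, $\psi_n$ concentrates on a null set and its variance diverges. We may therefore assume that $n$ is fixed.

The Fourier coefficients of $\psi_n$ do not depend on the spacings. There is positive power on the wave vectors of $\psi_1$, as shown above. There is also positive power at $nk$, where $k$ is a longest wave vector of $\psi_1$, since only one product contributes there. These wave numbers differ by a factor of at least 2, so the variance cannot concentrate near one sphere. This is a contradiction. ∎

## Appendix A: The Auxiliary Function

Let $\phi$ be the odd $C^1$ function given for $y\ge0$ by

$$\phi(y)=\begin{cases}y,&0\le y\le1,\\ 1+\sin(y-1),&1\le y\le1+3\pi/2,\\ 0,&y\ge1+3\pi/2.\end{cases} \tag{A1}$$

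Put $h(t)=\int\phi(y)\phi(y+t)\,dy$ and $F(t)=-h'(t)/t$. Since $h(t)=\pi^{-1}\int_0^\infty|\hat\phi(R)|^2\cos(Rt)\,dR$,

$$F(t)=\frac1\pi\int_0^\infty R^2|\hat\phi(R)|^2\,\frac{\sin Rt}{Rt}\,dR. \tag{A2}$$

This is the required mixture, and

$$F(0)=\int\phi'^2=2+3\pi/2=p.$$

For $t\ge2+3\pi$ the two factors in $h$ do not overlap, so $F(t)=0$. For $p\le t\le2+3\pi$, only their outer trigonometric pieces overlap, over a length $s=2+3\pi-t\le3\pi/2$. Hence

$$h'(t)=\int_0^s(1-\cos u)\sin(s-u)\,du=2\sin\frac s2\,\Big(\sin\frac s2-\frac s2\cos\frac s2\Big). \tag{A3}$$

Both factors are nonnegative, because $\sin x-x\cos x$ increases from 0 on $[0,\pi]$. At $t=p$ we have $s=3\pi/2$ and $h'(p)=1+3\pi/4=p/2$. This proves (11).

## References

[1] E. Kropff and A. Treves, Hippocampus **18**, 1256 (2008).

[2] F. Stella and A. Treves, *The self-organization of grid cells in 3D*, arXiv:1412.1070.

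[3] A. Mathis, M. B. Stemmler and A. V. M. Herz, *Probable nature of higher-dimensional symmetries underlying mammalian grid-cell activity patterns*, arXiv:1411.2136.

[4] L. Bétermin, *Theta functions and optimal lattices for a grid cells model*, arXiv:2010.08264.

[5] G. Ginosar et al., Nature **596**, 404 (2021).

[6] R. M. Grieves et al., Nature Neuroscience **24**, 1567 (2021).

[7] S. Alexander and J. McTague, Phys. Rev. Lett. **41**, 702 (1978).

[8] A. Sütő, Phys. Rev. Lett. **95**, 265501 (2005).

[9] C. N. Likos, B. M. Mladek, D. Gottwald and G. Kahl, J. Chem. Phys. **126**, 224502 (2007).

[10] A. Cohen, H. Cohn and M. Viazovska, *The stealthiest particle configurations in 8 and 24 dimensions*, arXiv:2609.03121.

[11] L. Lovász, IEEE Trans. Inform. Theory **25**, 1 (1979).

[12] H. Cohn and N. Elkies, Ann. of Math. **157**, 689 (2003).

[13] N. Afkhami-Jeddi, H. Cohn, T. Hartman, D. de Laat and A. Tajdini, *High-dimensional sphere packing and the modular bootstrap*, arXiv:2006.02560.

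[14] A. Bezdek, W. Kuperberg and E. Makai, Discrete Comput. Geom. **6**, 277 (1991).

[15] S. Ghosh and J. L. Lebowitz, Commun. Math. Phys. **363**, 97 (2018).
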